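# Welfare Maximization under an Estimated Budget: Sharp Limits for All Deterministic Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun (2025) shows that when program costs must be estimated, certain data distributions prevent any statistical rule from being both uniformly welfare-efficient and uniformly within budget. This paper asks whether a better class of eligibility policies can remove the obstacle. I show that it is present for every VC class of deterministic policies in which the budget can bind, and for classes of any complexity if net costs can be negative. When the class may be tailored to the sample size $n$, the smallest attainable minimax regret has exact order $n^{-1/3}$ for costs of either sign and $n^{-2/5}(\log n)^{1/5}$ for nonnegative costs. I also determine the exact order under every overrun penalty $\lambda\ge1$, which shows when Sun's trade-off rule is minimax rate optimal.

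## 1 Introduction

A policymaker who sets program eligibility from experimental data makes two choices: a class of policies, and a statistical rule that selects one of them. Without a budget constraint, both choices are well understood. If the class has VC dimension $v$, Empirical Welfare Maximization (EWM) has regret of order $\sqrt{v/n}$, and this is minimax optimal (Kitagawa and Tetenov, 2018).

Sun (2025) adds a budget constraint whose cost side must also be estimated. She shows that uniform welfare efficiency and uniform feasibility conflict when the data distributions accumulate at one where the budget binds and every cheaper policy is discretely worse. She exhibits such a distribution for income thresholds. This leaves open whether the class is to blame. Thresholds can save money only at one margin, and a class with more ways to adjust spending might restore the $n^{-1/2}$ rate.

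This paper determines how much any class of deterministic policies can achieve. The lower bounds allow the covariate distribution to be continuous and known, and the class to be designed for it.

First, the impossibility holds for every VC class in which the budget can bind. It is implied by the uniform law of large numbers, the same property that justifies EWM. If net costs can be negative, it holds for classes of any complexity. In that case a class of VC dimension $v$ has regret at least a constant times $1/v$ at every sample size, so simplicity itself is costly.

Second, I find the exact order of the smallest minimax regret over all classes, when the class can change with $n$. It is polynomially larger than $n^{-1/2}$, and it depends on whether costs have a known sign. Table 1.1 collects the results.

**Table 1.1: Minimax regret under a hard budget constraint, with a continuous covariate**

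| Policy class | Nonnegative costs | Costs of either sign |
|---|---|---|
| Any fixed class of VC dimension $v$ | bounded away from zero | at least $c/v$ |
| Best fixed class | tends to zero | bounded away from zero |
| Best class for sample size $n$ | $\asymp n^{-2/5}(\log n)^{1/5}$ | $\asymp n^{-1/3}$ |

Third, I allow overruns at a penalty $\lambda$ per unit. The best order is then the smaller of $\lambda/\sqrt n$ and the entry in the last row. Sun asks whether her trade-off rule is minimax rate optimal. It is, jointly in $\lambda$ and $n$, on every fixed VC class for $1\le\lambda\le\sqrt n$. Redesigning the class improves the rate exactly when $\lambda$ grows faster than an explicit threshold.

Section 2 states the main results. Section 3 constructs classes and rules that attain the bounds. Section 4 treats the trade-off rule, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Literature review

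The regret analysis of treatment choice goes back to Manski (2004). Kitagawa and Tetenov (2018) and Athey and Wager (2021) develop it for restricted classes. Bhattacharya and Dupas (2012) study budgets with unrestricted policies. The closest work is Sun (2025). Her problem is the one studied here, and her comparison of nearby cost distributions is the starting point of Lemma 2.1. The survey by Opocher (2026) records that rate optimality of her trade-off rule had not been proved.

In constrained learning, VC classes have root-$n$ guarantees, up to logarithms, when a small violation is tolerated (Scott and Nowak, 2005; Chamon and Ribeiro, 2020; Kalan and Kpotufe, 2024). Exact feasibility has been obtained through convexity (Rigollet and Tong, 2011) or randomization (Kalan, Deng and Hamidi, 2026). The last paper also gives one class for which strict feasibility forces a constant loss. Rahimi, Pougkakiotis and Kalogerias (2026) discuss a related tension between the richness needed for duality and the simplicity needed for generalization. I know of no earlier result that rules out the root-$n$ rate for every deterministic class, or that identifies the best rate over classes.

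Several tools are borrowed. Lemma 2.3 is the standard local-entropy use of Fano's inequality (see Yang and Barron, 1999). Lemma 2.2 uses a multiplicative-weights potential (Littlestone and Warmuth, 1994). Lemma B.2 is the net argument of Haussler and Welzl (1987). Selecting candidates on one subsample and certifying them on another appears in Lam and Qian (2019), among others.

## 2 Theoretical results

### 2.1 Setup

An individual has benefit $\tau$, cost $C$ and covariates $X\sim\mu$. A policy $g$ is a measurable set of covariate values, identified with its indicator. Its welfare and budget are
$$W(g;P)=E_P[\tau g(X)],\qquad B(g;P)=E_P[Cg(X)].$$
I omit $P$ when it is clear. A policy is *feasible* if $B(g)\le k$, where $k\in(0,1)$ is known. The distance $d(g,h)=\mu(g\triangle h)$ is the share of people on whom two policies disagree.

Fix any $\mu$. Let $\mathcal P_\pm$ be the family of all distributions with $X\sim\mu$, $|\tau|\le1$ and $|C|\le1$. Negative costs arise when eligibility raises tax revenue by more than it costs. Let $\mathcal P_+\subset\mathcal P_\pm$ impose $C\ge0$. The symbol $\mathcal P$ stands for either family.

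**Assumption 2.1.** *The budget can bind.* For a fixed $\rho>k$, the class $\mathcal G$ contains the empty policy and a policy $g_0$ with $\mu(g_0)\ge\rho$.

If no policy covers more than a share $k$, the constraint is vacuous.

The data are $n$ independent copies of $(\tau,C,X)$, and $\widehat W,\widehat B$ denote sample analogs. A rule $\widehat g$ maps the data to $\mathcal G$. It may use $\mu$ and auxiliary randomness. Rules, and suprema over VC classes, are assumed measurable.

The results carry over to randomized trials with known propensity scores and strict overlap. The lower bounds do so because trial data can be simulated from $(\tau,C,X)$. The upper bounds apply to rescaled inverse-propensity scores.

### 2.2 Minimax regret

For a penalty $\lambda\in[1,\infty]$, define
$$V_\lambda(g;P)=W(g;P)-\lambda\,(B(g;P)-k)_+,$$
with $\infty\cdot0=0$. Finite $\lambda$ gives Sun's trade-off objective, and $\lambda=\infty$ gives the hard constraint.

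**Definition 2.1.** A policy $h$ is *$\epsilon$-optimal* under $P$ if $V_\lambda(h;P)\ge\sup_{g\in\mathcal G}V_\lambda(g;P)-\epsilon$. A rule is *$\epsilon$-accurate* if, under every $P\in\mathcal P$, it selects an $\epsilon$-optimal policy with probability at least $3/4$. The *minimax regret* $R_n^\lambda(\mathcal G,\mathcal P)$ is the infimum of the $\epsilon>0$ for which such a rule exists.

A rule that is uniformly asymptotically welfare-efficient and feasible, in Sun's sense, implies $R_n^\infty\to0$. Any fixed confidence level in $[3/4,1)$ gives the same rates below. Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $(k,\rho)$ and may change between lines.

### 2.3 Impossibility for fixed classes

Let $\mu_M$ be the empirical measure of $M$ draws from $\mu$. Call $\mathcal G$ *Glivenko–Cantelli* if $E\max_{g\in\mathcal F}|\mu_M(g)-\mu(g)|\to0$ as $M\to\infty$, uniformly over finite $\mathcal F\subset\mathcal G$. Every VC class has this property.

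**Theorem 2.1.** *Suppose Assumption 2.1 holds, and either*

*(i) $\mathcal P=\mathcal P_\pm$, or*

*(ii) $\mathcal P=\mathcal P_+$ and $\mathcal G$ is Glivenko–Cantelli.*

*Then there is $\epsilon_{\mathcal G}\in(0,1]$ such that, for all $n\ge1$ and $\lambda\in[1,\infty]$,*
$$R_n^\lambda(\mathcal G,\mathcal P)\ge c\min\{\lambda/\sqrt n,\ \epsilon_{\mathcal G}\}.$$
*In particular, no rule is both uniformly asymptotically welfare-efficient and uniformly asymptotically feasible. In case (i), if $\mathcal G$ has VC dimension $v$, one can take $\epsilon_{\mathcal G}=1/v$.*

Proposition 3.1 shows that the order $1/v$ is sharp. Proposition 3.2 shows that the Glivenko–Cantelli condition in (ii) cannot be dropped.

### 2.4 The best rate over all classes

Define
$$\psi_n=\begin{cases}n^{-1/3}&\text{if }\mathcal P=\mathcal P_\pm,\\ n^{-2/5}(\log n)^{1/5}&\text{if }\mathcal P=\mathcal P_+.\end{cases}$$

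**Assumption 2.2.** *A continuous covariate and a base class.* Some measurable $U(X)$ is uniform on $[0,1)$. The base class $\mathcal G_0$ satisfies Assumption 2.1 and has VC dimension $v<\infty$.

For example, $U$ may be the income percentile, and $\mathcal G_0$ the income thresholds that vary with the number of children.

**Theorem 2.2.** *(i) There is $n_0=n_0(k,\rho)$ such that, for every $n\ge n_0$, every $\lambda\in[1,\infty]$, every $\mu$ and every class satisfying Assumption 2.1,*
$$R_n^\lambda(\mathcal G,\mathcal P)\ge c\min\{\lambda/\sqrt n,\ \psi_n\}.$$

*(ii) Under Assumption 2.2, there are $K$ and $n_1$, depending only on $(k,v)$, such that for every $n\ge n_1$ and $\lambda\in[1,\infty]$, some VC class $\mathcal G\supset\mathcal G_0$ satisfies*
$$R_n^\lambda(\mathcal G,\mathcal P)\le K\min\{\lambda/\sqrt n,\ \psi_n\}.$$

Sun's Corollary 3.3 obtains uniformity for threshold classes when conditional benefits are positive and conditional costs are bounded away from zero. In the lower bounds, a floor on costs acts like a finite penalty.

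**Corollary 2.1.** *Restrict $\mathcal P_+$ by $C\ge\underline c$, where $\underline c>0$ is below a constant depending on $(k,\rho)$. Then $R_n^\infty$ obeys the lower bounds of Theorems 2.1(ii) and 2.2(i), with $1/\underline c$ in place of $\lambda$ on the right-hand side.*

### 2.5 Why the lower bounds hold

The proofs play two requirements against each other. The class must be large enough to offer a nearby cheaper version of each policy. It must also be small enough to be learned.

Maintain Assumption 2.1. Set $\kappa=(k+\rho)/2$ and $a=(\rho-\kappa)/8$. Since $\rho-4a>\kappa$, one can fix $b\in(0,1)$ with
$$\frac{(1-b)^2}{1+b}(\rho-4a)\ge\kappa+b.\tag{2.1}$$
Set $r_0=\min\{a^2/4,b^4\}$. Let $I=[0,1]$ for $\mathcal P_+$ and $I=[-1,1]$ for $\mathcal P_\pm$. Let $N(r)$ be the smallest number of closed $d$-balls of radius $r$, centered in $\mathcal G$, that cover $\mathcal G$.

**Definition 2.2.** For $\epsilon,\eta>0$, the class is *$(\epsilon,\eta)$-trimmable* if the following holds. For every $g\in\mathcal G$ and every measurable $I$-valued $f$ with $\int_gf\,d\mu\ge\kappa$, some $g'\in\mathcal G$ satisfies
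$$d(g,g')\le\epsilon\quad\text{and}\quad\int_{g'}f\,d\mu\le\int_gf\,d\mu-\eta.$$

**Lemma 2.1.** *There are $c_1,\lambda_0>0$, depending only on $(k,\rho)$, with the following property. Put $\gamma=c_1/\sqrt n$. If $\lambda\ge\lambda_0$ and an $\epsilon$-accurate rule exists with $\epsilon\le k\lambda\gamma/4$, then $\mathcal G$ is $(2\epsilon,\gamma/2)$-trimmable.*

The trimmed policy belongs to the class, so it can be trimmed again under a different cost function. The next lemma is the main step. It chooses the successive cost functions so that the resulting policies escape any small cover.

**Lemma 2.2.** *Suppose $\mathcal G$ is $(\epsilon,\eta)$-trimmable with $\epsilon\le a/2$. Put $m=a\eta/(4\epsilon)$ for $\mathcal P_+$, and $m=ab/8$ for $\mathcal P_\pm$. Then, for $0<r\le r_0$,*
$$\log N(r)+\frac{4b}{\log(1/r)}\log N(m)\ \ge\ \frac{bm}{\epsilon}.$$

**Lemma 2.3.** *If an $\epsilon$-accurate rule exists, then for $4\epsilon\le r\le1$,*
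$$\log N(r)\le64n\epsilon^2/r+\log_2(2/r).$$

For costs of either sign, $m$ is constant, and the lemmas give $1/\epsilon\lesssim n\epsilon^2$. For nonnegative costs, $m\asymp1/(\epsilon\sqrt n)$, and they give $(m/\epsilon)\log n\lesssim n\epsilon^2/m$. These two inequalities produce $\psi_n$. Theorem 2.1(ii) needs one further fact.

**Lemma 2.4.** *If for every $\epsilon>0$ the class is $(\epsilon,\eta)$-trimmable for some $\eta>0$, then it is not Glivenko–Cantelli.*

## 3 Classes and rules that attain the bounds

Assumption 2.2 holds throughout this section. Two elementary facts are used repeatedly.

The *tightened rule with margin $\Delta$* maximizes $\widehat W$ over a class subject to $\widehat B\le k-\Delta$. It returns the empty policy if nothing qualifies. This is an unstudentized form of Sun's modified sample-analog rule.

**(T)** Suppose all estimation errors on the class are at most $\Delta$. Then the selected policy is feasible, and its welfare is at least $W(\pi)-2\Delta$ for every member $\pi$ with $B(\pi)\le k-2\Delta$.

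Next, split the range of $U$ into $D$ equal intervals. Under a policy $\pi$, the cost of an interval is the budget of its intersection with $\pi$. Averaging gives the second fact.

**(R)** Removing the $j$ costliest intervals from $\pi$ changes welfare by at most $j/D$ and leaves a budget of at most $(1-j/D)B(\pi)$.

### 3.1 Costs of either sign

Call these $D$ intervals *blocks*. Let $\mathcal G^D$ consist of the policies $g\setminus S$, where $g\in\mathcal G_0$ and $S$ is a union of blocks.

**Proposition 3.1.** *Let $\delta\le1/4$ and $\Delta=K\sqrt{(v+D+\log(1/\delta))/n}$, with $K$ a large absolute constant. Suppose $2\Delta\le k$. Under every $P\in\mathcal P_\pm$, with probability at least $1-\delta$, the tightened rule on $\mathcal G^D$ is feasible and has regret at most $1/D+4\Delta/k$.*

Taking $D=\lceil n^{1/3}\rceil$ gives the rate $n^{-1/3}$. If $\mathcal G_0$ contains only the empty and universal policies, $\mathcal G^D$ has VC dimension $D$. Its regret is then $O(1/D)$ for $n\ge D^3$, matching Theorem 2.1.

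### 3.2 Nonnegative costs

When costs are nonnegative, tightening an income cutoff never raises spending. It may save nothing, but the class can reward it with permission to make one more small exclusion anywhere. This keeps the freely placed exclusions to a vanishing share of the population.

For constants $K_1,K_2$ chosen later, set
$$Q=\lfloor\sqrt n/K_1\rfloor,\qquad D=\lfloor1/(K_2\psi_n)\rfloor,\qquad q=\lfloor kQ/(4D)\rfloor.$$
Split the range of $U$ into $D$ equal blocks, and separately into $Q$ equal *slivers*. Let $J_t$ be the union of the first $t$ blocks. For a set $S$ of blocks and a set $\sigma$ of slivers, each identified with its union, write
$$\pi(g,t,S,\sigma)=g\setminus(J_t\cup S\cup\sigma).$$

For a family $\mathcal S$ of block sets, let $\operatorname{Ext}(\mathcal S)=\{S\cup\{l\}:S\in\mathcal S,\ 1\le l\le D\}$. Viewing $\mathcal S$ as a subset of $\{0,1\}^D$, call its intersection with two closed half-spaces a *range*. Put $L=64D^4$. Lemma B.2 provides a *marked* subfamily that contains at most a fraction $(2D)^{-2}$ of $\mathcal S$ and meets every range with at least $L$ members.

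Set $\mathcal S_{0,0}=\{\emptyset\}$. For other pairs $i,j\ge0$, define recursively
$$\mathcal S_{i,j}=\operatorname{Ext}(\mathcal S_{i-1,j})\cup\operatorname{Ext}(\mathcal M_{i,j-1}),\tag{3.1}$$
where $\mathcal M_{i,j}$ is a marked subfamily of $\mathcal S_{i,j}$, and families with a negative index are empty. The policy class is
$$\mathcal G_n=\big\{\pi(g,t,S,\sigma):\ g\in\mathcal G_0,\ S\in\mathcal S_{i,j},\ |\sigma|\le q,\ (q+1)i+|\sigma|\le t\le D\text{ for some }i,j\big\}.$$
It contains $\mathcal G_0$. Each increase in $t$ buys one sliver, and a full set of slivers can be exchanged for a block. A marked set may add a block without any increase in $t$.

The marks address a specific difficulty. Costs on $\mathcal G_n$ are estimated uniformly only to order $1/D$, while a sliver saves only order $1/Q$. If few block sets look competitive, a second sample can evaluate them all to the finer accuracy. If many do, one of them is marked, and its extra block covers the larger error.

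The *shortlist rule* splits the sample into halves, with sample analogs $(\widehat W_1,\widehat B_1)$ and $(\widehat W_2,\widehat B_2)$.

1. For each $(g,t,i,j)$ with $(q+1)i\le t\le D$, consider the sets $S\in\mathcal S_{i,j}$ with $\widehat B_1(\pi(g,t,S,\emptyset))\le k+3k/(8D)$. Keep the $L$ with the largest $\widehat W_1(\pi(g,t,S,\emptyset))$, or all if there are fewer. Break ties by $\sum_{l\in S}2^l$. Let $\mathcal L$ consist of all kept sets and their one-block extensions.
2. On the second half, apply the tightened rule with margin $k/(2Q)$ to the subclass $\mathcal G'\subset\mathcal G_n$ with $S\in\mathcal L$.

**Theorem 3.1.** *Fix $\delta\in(0,1/4]$. There are $K_1,K_2,n_1$, depending only on $(k,v,\delta)$, such that the following holds for $n\ge n_1$ and every $P\in\mathcal P_+$. With probability at least $1-\delta$, the shortlist rule is feasible and has regret at most $4/D=O(\psi_n)$ relative to $\mathcal G_n$.*

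### 3.3 A fixed class that restores uniformity

Let $\mathcal G_\infty$ consist of the policies
$$g\setminus\Big(\{U<t\}\cup\bigcup_{j\ge1}S_j\Big),\qquad g\in\mathcal G_0,\quad t\in[0,1],$$
where $S_j$ is a union of at most $t2^j$ of the $4^j$ equal intervals of $U$. This class contains $\mathcal G_0$ and does not depend on $n$.

**Proposition 3.2.** *Some rule with values in $\mathcal G_\infty$ is uniformly asymptotically welfare-efficient relative to $\mathcal G_\infty$, and uniformly asymptotically feasible, over $\mathcal P_+$.*

### 3.4 Two ways to recover the root-$n$ rate

As in Sun (2025), the lower bounds concern deterministic policies judged against their own class. Relaxing either feature restores the usual rate. Let $\Delta\asymp\sqrt{v/n}$ bound the estimation errors, with $2\Delta\le k$.

With lotteries $pg$, where $p\in[0,1]$ and $g\in\mathcal G_0$, multiply a feasible policy by $1-2\Delta/k$. Then (T) gives regret at most $4\Delta/k$.

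Alternatively, keep $\mathcal G_0$ as the benchmark but let the rule exclude one interval of $U$. The enlarged class has VC dimension $O(v)$. Applying (R) with $D=\lfloor k/(2\Delta)\rfloor$ and $j=1$, and then (T), gives regret at most $6\Delta/k$.

## 4 Trade-off rule

Sun's trade-off rule maximizes $\widehat W-\lambda(\widehat B-k)_+$. The proof of her Lemma 4.2 bounds its regret by
$$2\sup_g|\widehat W(g)-W(g)|+2\lambda\sup_g|\widehat B(g)-B(g)|.$$
Lemma B.1 bounds this expression, and Theorem 2.1 supplies the lower bound in the next result.

**Corollary 4.1.** *Let $\mathcal G$ satisfy Assumption 2.1 and have VC dimension $v$. For either family $\mathcal P$ and all $1\le\lambda\le\sqrt n$,*
$$c\,\epsilon_{\mathcal G}\,\frac{\lambda}{\sqrt n}\ \le\ R_n^\lambda(\mathcal G,\mathcal P)\ \le\ K\sqrt v\,\frac{\lambda}{\sqrt n}.$$
*The trade-off rule attains the upper bound.*

For fixed $\lambda$, the rate in $n$ already follows from the unconstrained problem. The corollary adds that the factor $\lambda$ is unavoidable for every VC class and every covariate distribution. It makes no claim about the sharp dependence on $v$.

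Theorem 2.2 also allows a comparison across classes. Under Assumption 2.2, the trade-off rule on $\mathcal G_0$ has the best rate among all classes and rules exactly when $\lambda=O(\sqrt n\,\psi_n)$. This threshold is $n^{1/6}$ for costs of either sign and $n^{1/10}(\log n)^{1/5}$ for nonnegative costs.

## 5 Conclusion

The conflict between welfare efficiency and an estimated budget affects every VC class of deterministic policies in which the budget can bind. Letting the class grow resolves it, at the exact rates in Theorem 2.2. A policymaker who wants the root-$n$ rate must change the problem, for example by accepting lotteries, pricing overruns, restricting the distributions, or using a smaller benchmark class.

Three questions remain. The lower bounds use benefits of both signs, and may change if benefits are known to be positive. The shortlist rule is not designed to be computationally efficient. Finally, for nonnegative costs I have not determined the best rate attainable by one class that is held fixed as $n$ grows.

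## Appendix A: Proofs of theorems

### A.1 Lower bounds

**Proof of Lemma 2.1.** Fix $g$ and $f$ as in Definition 2.2. Put $F=\int_gf\,d\mu\ge\kappa$, $\phi(h)=F^{-1}\int_hf\,d\mu$ and $k'=(k+\kappa)/2$.

For $u\in[k/2,k']$, define $P_u$ as follows. Set $\tau=2g(X)-1$, and let $C$ take the two endpoint values of $I$ with conditional mean $uf(X)/F$. This mean has absolute value at most $k'/\kappa<1$. Then
$$W(h;P_u)=\mu(g)-d(g,h),\qquad B(h;P_u)=u\phi(h).$$
Bounding Kullback–Leibler divergence by chi-square divergence gives, for either $I$,
$$\mathrm{KL}(P_{u'}\|P_u)\le\frac{2(u'-u)^2}{k(\kappa-k')}.$$
By Pinsker's inequality, one can choose $c_1\le(k'-k)/4$ so that $P_u^n$ and $P_{u+\gamma}^n$ are within $1/10$ in total variation.

Let $u_j=k+j\gamma$ for $0\le j\le J=\lfloor(k'-k)/\gamma\rfloor$. Then $(J-1)\gamma\ge(k'-k)/2$. Define
$$\ell_j(h)=d(g,h)+\lambda(u_j\phi(h)-k)_+,\qquad\ell_j^*=\inf_{h\in\mathcal G}\ell_j(h).$$
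The policies $g$ and $\emptyset$ show that $\ell_0^*=0$ and $\ell_j^*\le1$.

Fix $1\le j<J$. Under $P_{u_j}^n$, the selected policy is $\epsilon$-optimal for all of $\ell_{j-1},\ell_j,\ell_{j+1}$ with probability at least $1-3/4-2/10>0$. So some $h_j\in\mathcal G$ has all three properties.

I claim that $\ell_1^*\le\epsilon$. If $\lambda=\infty$, then $h_1$ is feasible at $u_1$, so $\ell_1(h_1)=d(g,h_1)\le\ell_0(h_1)\le\epsilon$.

For finite $\lambda$, suppose $\ell_j^*-\ell_{j-1}^*>\epsilon$ for some $1\le j<J$. Then $\ell_j(h_j)>\ell_{j-1}(h_j)\ge d(g,h_j)$. Hence $h_j$ overspends at $u_j$, and $\phi(h_j)>k$. It follows that
$$\ell_{j+1}^*-\ell_j^*\ge\ell_{j+1}(h_j)-\epsilon-\ell_j(h_j)=\lambda\gamma\phi(h_j)-\epsilon\ge\tfrac34k\lambda\gamma>\epsilon.$$
If $\ell_1^*>\epsilon$, induction therefore gives $\ell_J^*\ge\frac38k\lambda(k'-k)$. This exceeds one for $\lambda\ge\lambda_0:=3/(k(k'-k))$, which proves the claim.

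Thus $\ell_1(h_1)\le2\epsilon$. This gives $d(g,h_1)\le2\epsilon$ and $(k+\gamma)\phi(h_1)\le k+\gamma/2$. Since $k+\gamma\le F$,
$$\int_gf\,d\mu-\int_{h_1}f\,d\mu=F(1-\phi(h_1))\ge\gamma/2.\qquad\blacksquare$$

**Proof of Lemma 2.2.** Assume both covering numbers are finite, since otherwise there is nothing to prove. Trimming $g_0$ with $f=1$ shows that $\eta\le\epsilon$, so $m\le a$.

*Step 1: a potential.* Let $\mathcal B=\{g\in\mathcal G:d(g,g_0)\le a\}$. From a minimal $m$-cover of $\mathcal G$, retain the centers within $2a$ of $g_0$. They cover $\mathcal B$. Using a minimal $r$-cover, partition them into at most $N(r)$ nonempty groups $\mathcal H_p$, each of diameter at most $2r$. Define
$$\beta=\frac{\log(1/r)}{4\epsilon},\qquad\theta=\frac b{\beta\epsilon}=\frac{4b}{\log(1/r)},$$
$$\Phi_p(g)=\sum_{h\in\mathcal H_p}e^{-\beta\mu(h\setminus g)},\qquad\Psi(g)=\sum_p\Phi_p(g)^\theta.$$
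Every $g\in\mathcal B$ is within $m$ of a retained center. Hence
$$e^{-bm/\epsilon}\le\Psi(g)\le N(r)N(m)^\theta\qquad\text{for }g\in\mathcal B.\tag{A.1}$$

*Step 2: a cost function whose trimming lowers the potential.* Fix $g\in\mathcal B$. For $h\in\mathcal H_p$, put $\omega_h=e^{-\beta\mu(h\setminus g)}/\Phi_p(g)$, and let
$$A_p=\Big\{x:\sum_{h\in\mathcal H_p}\omega_hh(x)\ge1-\sqrt r\Big\}.$$
For any $h'\in\mathcal H_p$, we have $\sum_h\omega_h\mu(h'\setminus h)\le2r$. Markov's inequality gives $\mu(h'\setminus A_p)\le2\sqrt r\le a$. Since $\mu(h'\cap g)\ge\rho-3a$, it follows that $\mu(A_p\cap g)\ge\rho-4a$.

Put $w_p=\Phi_p(g)^\theta/\Psi(g)$, and define
$$f=\frac{(1-b)^2}{1+b}\sum_pw_p1_{A_p}\ \text{ on }g,\qquad f=1\ \text{ off }g.$$
Then $0\le f\le1$, and (2.1) gives $\int_gf\,d\mu\ge\kappa+b$.

Take any $g'$ with $d(g,g')\le\epsilon$. Write
$$z=\mu(g'\setminus g),\qquad y_p=\mu\big((g\setminus g')\cap A_p\big),\qquad Z_h=\mu\big(((g\setminus g')\cap A_p)\setminus h\big)\ \text{ for }h\in\mathcal H_p.$$
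Then $0\le Z_h\le\epsilon$ and $\sum_{h\in\mathcal H_p}\omega_hZ_h\le\sqrt r\,y_p$. Also,
$$\mu(h\setminus g')-\mu(h\setminus g)\ge y_p-Z_h-z.$$
Use $e^{\beta Z_h}\le1+\beta Z_he^{\beta\epsilon}$, with $e^{\beta\epsilon}=r^{-1/4}$ and $r^{1/4}\le b$, to obtain
$$\frac{\Phi_p(g')}{\Phi_p(g)}\le e^{\beta(z-y_p)}\big(1+\beta r^{1/4}y_p\big)\le\exp\{\beta(z-(1-b)y_p)\}.$$
After raising this to the power $\theta$, the exponent has absolute value at most $b$. Since $e^x\le1+x+b|x|$ for $|x|\le b$,
$$\Big(\frac{\Phi_p(g')}{\Phi_p(g)}\Big)^\theta\le1+\frac b\epsilon\big[(1+b)z-(1-b)^2y_p\big].$$
Average with weights $w_p$, and write $\Gamma=\int_gf\,d\mu-\int_{g'}f\,d\mu$. Whenever $\Gamma\ge0$,
$$\Psi(g')/\Psi(g)\le1-b(1+b)\Gamma/\epsilon\le e^{-b\Gamma/\epsilon}.\tag{A.2}$$

*Step 3: repeated trimming.* Start at $g_0$, and recompute $f$ at each step.

For $\mathcal P_+$, apply trimmability to $f$, so that $\Gamma\ge\eta$. Take $\lfloor a/\epsilon\rfloor$ steps. The path stays in $\mathcal B$, and the values of $\Gamma$ sum to at least $a\eta/(2\epsilon)=2m$.

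For $\mathcal P_\pm$, apply trimmability to $f-b1_g$, which is $[-1,1]$-valued and has integral at least $\kappa$ over $g$. This gives
$$\eta+b\,\mu(g\setminus g')\le\Gamma\le\mu(g\setminus g')-\mu(g'\setminus g).$$
Hence $d(g,g')\ge\eta$ and $\Gamma\ge b\,d(g,g')/2$. Stop when the total distance traveled first reaches $a/2$, which takes finitely many steps. The path stays in $\mathcal B$, and the values of $\Gamma$ sum to at least $ab/4=2m$.

In both cases, (A.1) and (A.2) give $e^{-bm/\epsilon}\le N(r)N(m)^\theta e^{-2bm/\epsilon}$. Taking logarithms finishes the proof. ∎

**Proof of Lemma 2.3.** Fix $s\ge8\epsilon$ and $g\in\mathcal G$. Let $g_1,\dots,g_M\in\mathcal G$ be within $s$ of $g$ and pairwise more than $s/2$ apart. Put $\vartheta=4\epsilon/s\le1/2$. For a policy $h$, let $P_h$ have $C=0$ and $\tau\in\{-1,1\}$ with conditional mean $\vartheta(2h(X)-1)$.

Under $P_{g_j}$, the regret of a policy $h$ is $\vartheta\,d(h,g_j)$. An $\epsilon$-optimal policy is thus within $s/4$ of $g_j$ and identifies $j$. Moreover,
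$$\mathrm{KL}(P_{g_j}\|P_g)=d(g_j,g)\,\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3s\vartheta^2=\frac{48\epsilon^2}s.$$
Fano's inequality gives $\frac34\log M\le48n\epsilon^2/s+\log2$.

A maximal such family covers the ball around $g$ at radius $s/2$. Therefore
$$\log N(s/2)\le\log N(s)+64n\epsilon^2/s+1.$$
Sum over $s=2r,4r,\dots$ until $s\ge1$, where $N(s)=1$. ∎

**Proof of Lemma 2.4.** For each $g\in\mathcal G$ and $\epsilon>0$, there is a finite family $\mathcal N(g,\epsilon)\ni g$ of policies within $\epsilon$ of $g$ whose intersection has mass below $\kappa$. To build it, start with $\{g\}$. While the intersection $A$ has mass at least $\kappa$, trim $g$ with $f=1_A$ and add the resulting policy. Each addition lowers $\mu(A)$ by at least $\eta$, so the process ends.

Let $\nu_\epsilon(g,x)$ be the first member of $\mathcal N(g,\epsilon)$ that excludes $x$, or $g$ if there is none.

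Fix $M$, and put $\xi=(\rho-\kappa)/(4M)$. Define nonrandom finite families by
$$\mathcal F_0=\{g_0\},\qquad\epsilon_j=\xi/|\mathcal F_{j-1}|,\qquad\mathcal F_j=\bigcup_{g\in\mathcal F_{j-1}}\mathcal N(g,\epsilon_j).$$
Draw $X_1,\dots,X_M$ independently from $\mu$, and set $g_j=\nu_{\epsilon_j}(g_{j-1},X_j)\in\mathcal F_j$. Then $\mu(g_M)\ge\rho-M\xi$.

Since $X_i$ is independent of $g_{i-1}$, we have $\Pr(X_i\in g_i)\le\kappa$. For $j>i$, independence of $X_i$ and $X_j$ gives
$$\Pr(X_i\in g_j\triangle g_{j-1})\le\sum_{g\in\mathcal F_{j-1}}\Pr\big(X_i\in g\triangle\nu_{\epsilon_j}(g,X_j)\big)\le\xi.$$
Thus $\Pr(X_i\in g_M)\le\kappa+M\xi$. Consequently, for every $M$,
$$E\max_{g\in\mathcal F_M}\big(\mu(g)-\mu_M(g)\big)\ge\rho-\kappa-2M\xi=(\rho-\kappa)/2.\qquad\blacksquare$$

**Proof of Theorem 2.1.** First let $C=0$, and let $\tau\in\{-1,1\}$ have conditional mean $\vartheta g_0(X)$ or $-\vartheta g_0(X)$, where $\vartheta=1/(4\sqrt n)$. The two sample laws are less than $1/2$ apart in total variation. The two regrets of any policy sum to at least $\vartheta\rho$. Therefore
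$$R_n^\lambda\ge\rho/(8\sqrt n).\tag{A.3}$$
This proves the theorem for $\lambda\le\lambda_0$.

Now let $\lambda\ge\lambda_0$, and suppose a rule is $\epsilon$-accurate with $\epsilon\le\min\{k\lambda\gamma/4,a/4\}$. It suffices to bound $\epsilon$ below by a positive number that does not depend on $n$ or $\lambda$. By Lemma 2.1, the class is $(2\epsilon,\gamma/2)$-trimmable.

In case (ii), Lemma 2.4 gives $\epsilon_{\mathcal G}>0$ such that the class is not $(\epsilon_{\mathcal G},\eta)$-trimmable for any $\eta>0$. Hence $2\epsilon>\epsilon_{\mathcal G}$.

In case (i), put $r_1=\min\{r_0,ab/8\}$. Lemma 2.2 with $r=r_0$ gives
$$\log N(r_1)\ge c/\epsilon.\tag{A.4}$$
If $N(r_1)$ is finite, this bounds $\epsilon$ below. If it is infinite, Lemma 2.3 forces $\epsilon>r_1/4$.

For a VC class, $N(r)\le e(v+1)(2e/r)^v$ by Haussler (1995). Then (A.4) gives $\epsilon\ge c/v$. ∎

**Proof of Theorem 2.2(i).** By (A.3), assume $\lambda\ge\lambda_0$. Suppose a rule is $\epsilon$-accurate with $\epsilon=c_2\min\{\lambda/\sqrt n,\psi_n\}$, where $c_2\le kc_1/4$ will be chosen small. Put $\bar\epsilon=c_2\psi_n$. The rule is also $\bar\epsilon$-accurate, and Lemma 2.1 makes the class $(2\bar\epsilon,\gamma/2)$-trimmable. All asymptotic statements below are uniform in $\mathcal G$, $\mu$ and $\lambda$.

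For $\mathcal P_\pm$ and large $n$, (A.4) and Lemma 2.3 give $c/\bar\epsilon\le K(n\bar\epsilon^2+1)$. This fails for small $c_2$ and large $n$.

For $\mathcal P_+$, apply Lemma 2.2 with $r=n^{-1/20}$. Here $m=c_3/(\bar\epsilon\sqrt n)$, where $c_3=ac_1/16$. Write $H_n=n^{3/10}(\log n)^{-2/5}$. The right-hand side of the lemma is
$$\frac{bm}{2\bar\epsilon}=\frac{bc_3}{2c_2^2}H_n.$$
For large $n$, both $r$ and $m$ lie in $[4\bar\epsilon,r_0]$. Lemma 2.3 then bounds the two terms on the left-hand side:
$$\log N(r)=O\big(n^{1/4}(\log n)^{2/5}\big)=o(H_n),$$
$$\frac{4b\log N(m)}{\log(1/r)}\le\frac{80b}{\log n}\cdot\frac{64n\bar\epsilon^2}m+O(1)=\frac{5120\,b\,c_2^3}{c_3}H_n+O(1).$$
If $c_2^5\le c_3^2/20480$, these bounds contradict Lemma 2.2 for large $n$. ∎

**Proof of Corollary 2.1.** Lemma 2.3 holds unchanged with $C\equiv\underline c\le k$.

In the proof of Lemma 2.1, replace $C$ by $\underline c+(1-\underline c)C$. The budget becomes $\underline c\,\mu(h)+(1-\underline c)u\phi(h)$. Use only the values
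$$u_0=\frac{k-\underline c\,\mu(g)}{1-\underline c}\quad\text{and}\quad u_0+\gamma,$$
which lie in $[k/2,k']$ for small $\underline c$. The policy $g$ is feasible at $u_0$.

By the total variation bound, some $h$ is $\epsilon$-optimal at $u_0$ and feasible at $u_0+\gamma$. Thus $d(g,h)\le\epsilon$, and
$$(u_0+\gamma)\phi(h)\le u_0+\frac{\underline c\,\epsilon}{1-\underline c}\le u_0+\frac\gamma2$$
whenever $\underline c\le1/2$ and $\epsilon\le\gamma/(4\underline c)$. As before, $F(1-\phi(h))\ge\gamma/2$.

So the conclusion of Lemma 2.1 holds with $1/\underline c$ in place of $\lambda$. Taking $\underline c\le1/\lambda_0$, the two preceding proofs apply. ∎

### A.2 Upper bounds

**Proof of Proposition 3.1.** Apply Lemma B.1 and a union bound over the $2^D$ unions of blocks. With probability at least $1-\delta$, all errors on $\mathcal G^D$ are at most $\Delta$.

From any feasible policy, remove the $\lceil2\Delta D/k\rceil\le D$ costliest blocks. By (R), the budget is then at most $k-2\Delta$, and the welfare loss is at most $2\Delta/k+1/D$. Apply (T). ∎

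**Proof of Theorem 3.1.** Take $n$ large enough that $q\ge1$ and $Q\ge2D$.

*Step 1: the block sets are small.* By (3.1),
$$|\mathcal S_{i,j}|\le D|\mathcal S_{i-1,j}|+D(2D)^{-2}|\mathcal S_{i,j-1}|.$$
Induction gives $|\mathcal S_{i,j}|\le(2D)^{i-j}$, so $\mathcal S_{i,j}$ is empty for $j>i$. Every block set used in $\mathcal G_n$ therefore satisfies
$$|S|\le i+j\le\frac{2D}{q+1}\le M:=\frac{8D^2}{kQ}.$$
Its mass is at most $M/D=O(n^{-1/10})$. The slivers in a policy have total mass at most $q/Q\le k/(4D)$.

The first stage depends on $g$ only through its values on the first half of the sample. By Sauer's lemma there are at most $(n+1)^v$ such patterns. Hence $|\mathcal L|\le(n+1)^v(D+1)^4L$, and $\log|\mathcal L|=O(\log n)$.

*Step 2: estimation errors.* I show that, with probability at least $1-\delta$, both of the following hold.

(E1) The first-half errors are at most $k/(8D)$ on all $\pi(g,t,S,\emptyset)$ with $|S|\le M$.

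(E2) The second-half errors are at most $k/(2Q)$ on $\mathcal G'$.

Decompose the indicator of a policy as
$$1_{g\setminus J_t}-1_{g\cap(S\setminus J_t)}-1_{g\cap(\sigma\setminus(J_t\cup S))}.\tag{A.5}$$
In this step, $K$ depends only on $(v,\delta)$. The first terms lie in the fixed VC class $\{g\cap\{U\ge u\}:g\in\mathcal G_0,\ u\in[0,1]\}$. By Lemma B.1, their errors are at most $K/\sqrt n$ in both halves with probability at least $1-\delta/2$. Each of the three union bounds below has failure probability at most $1/n$.

For (E2), condition on the first half. For the second term of (A.5), take a union bound over $t$ and $S\in\mathcal L$ with $|S|\le M$. Lemma B.1 applies with $x=O(\log n)$ and mass $O(n^{-1/10})$. For the third term, also take the union over the at most $(Q+1)^q$ sliver sets. Now $x=O(q\log n)$, and the mass is at most $1/D$.

Since $q\log n=o(D)$ and $D=o(\sqrt n)$, the total error is at most $K/\sqrt n+o(n^{-1/2})$. Choosing $K_1$ large gives (E2) for large $n$, whatever the fixed value of $K_2$.

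For (E1), there are at most $(D+1)^{M+1}$ pairs $(t,S)$. Lemma B.1 with $x=(M+2)\log n$ bounds the total error by
$$K\Big(\frac1{\sqrt n}+M\sqrt{\frac{\log n}{Dn}}+\frac{M\log n}n\Big).$$
The first and third terms are $o(1/D)$. For the middle term,
$$D\cdot M\sqrt{\frac{\log n}{Dn}}=\frac{8D^{5/2}\sqrt{\log n}}{kQ\sqrt n}\le\frac{16K_1}{kK_2^{5/2}}.$$
Choosing $K_2$ large gives (E1).

*Step 3: an ordinary trim.* Take $\pi=\pi(g,t,S,\sigma)\in\mathcal G_n$, with $S\in\mathcal S_{i,j}$. If $t=D$, then $\pi$ is empty, and we set $\pi'=\pi$. Otherwise increase $t$ by one and make one of the following changes, with costs evaluated under $\pi$.

- If $|\sigma|<q$, add the costliest sliver to $\sigma$.
- If $|\sigma|=q$, empty $\sigma$ and add the costliest block to $S$. The new block set lies in $\mathcal S_{i+1,j}$.

The result $\pi'$ belongs to $\mathcal G_n$. Since $C\ge0$, increasing $t$ cannot raise the budget. So $B(\pi')$ is at most $(1-1/Q)B(\pi)$ in the first case, and at most $(1-1/D)B(\pi)+k/(4D)$ in the second. In every case,
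$$B(\pi')\le\max\{B(\pi),k\}-k/Q,\qquad W(\pi')\ge W(\pi)-3/D.\tag{A.6}$$

*Step 4: the shortlist contains a good policy with slack.* Assume (E1). Let $\pi=\pi(g,t,S,\sigma)\in\mathcal G_n$ be feasible, with $S\in\mathcal S_{i,j}$. Restoring its slivers adds at most $k/(4D)$ to the budget. Hence $S$ passes the first-stage budget test for $(g,t,i,j)$.

If $S$ is kept for this tuple, then $\pi'\in\mathcal G'$. By (A.6), it has budget at most $k-k/Q$ and welfare at least $W(\pi)-3/D$.

If $S$ is not kept, then exactly $L$ sets are kept, and they form a range in $\mathcal S_{i,j}$. Indeed, for fixed $(g,t)$, both $\widehat W_1$ and $\widehat B_1$ are affine in the indicator vector of the block set. The ranking, with ties broken, is induced by the affine function $\widehat W_1+\zeta\sum_{l\in S}2^l$ for small $\zeta>0$.

Some kept set $S^\circ$ is therefore marked. It passes the budget test and ranks above $S$. By (E1), the policy $\pi^\circ=\pi(g,t,S^\circ,\emptyset)$ satisfies
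$$B(\pi^\circ)\le k+\frac k{2D},\qquad W(\pi^\circ)\ge W(\pi)-\frac k{2D}.$$
Remove its costliest block. The new block set lies in $\mathcal S_{i,j+1}\cap\mathcal L$, so the new policy lies in $\mathcal G'$. By (R), its welfare is at least $W(\pi)-2/D$, and its budget is at most
$$\Big(1-\frac1D\Big)\Big(k+\frac k{2D}\Big)\le k-\frac k{2D}\le k-\frac kQ.$$

In either case, (E2) and (T) show that the selected policy is feasible, with welfare at least $W(\pi)-3/D-k/Q\ge W(\pi)-4/D$. Take the supremum over feasible $\pi$. ∎

**Proof of Theorem 2.2(ii).** The classes $\mathcal G^D$ and $\mathcal G_n$ are finite unions of VC classes, and so are VC classes. The case $\lambda=\infty$ follows from Proposition 3.1, with $D=\lceil n^{1/3}\rceil$, and from Theorem 3.1.

For finite $\lambda$, consider a policy with budget $k+x$, where $x>0$.

- In $\mathcal G^D$, removing the $\lceil Dx/(k+x)\rceil$ costliest blocks makes it feasible. The welfare loss is at most $x/k+1/D$.
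- In $\mathcal G_n$, at most $\lceil xQ/k\rceil$ ordinary trims make it feasible. By (A.6), the welfare loss is at most $3Qx/(kD)+3/D$.

Put $\lambda_n=n^{1/6}$ for $\mathcal P_\pm$ and $\lambda_n=3Q/(kD)$ for $\mathcal P_+$. In both cases $\lambda_n\asymp\sqrt n\,\psi_n$. For large $n$ and $\lambda\ge\lambda_n$, the two bounds give
$$\sup_gV_\lambda(g)\le\sup_gV_\infty(g)+3/D.$$
The hard-constraint rules therefore have regret $O(\psi_n)$ for these $\lambda$.

For $\lambda<\lambda_n$, use the trade-off rule on $\mathcal G_0$. Its regret is $O(\lambda/\sqrt n)$ by Corollary 4.1. ∎

**Proof of Proposition 3.2.** Put $J=\lceil\frac13\log_2n\rceil$, and consider the subclass with $S_j=\emptyset$ for $j>J$. There are at most $\exp(KJ2^J)$ choices of $(S_1,\dots,S_J)$.

Apply Lemma B.1 to the VC class $\{g\cap\{U\ge t\}\}$ and take a union bound. With probability at least $1-1/n$, all errors on the subclass are at most $\Delta_n=Kn^{-1/3}\sqrt{\log n}$, where $K$ depends on $v$ and $\Delta_n\ge2^{-J}$. Use the tightened rule on this subclass with margin $\Delta_n$.

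Take any feasible policy in $\mathcal G_\infty$. Deleting its exclusions at levels above $J$ changes its welfare and budget by at most $2^{-J}\le\Delta_n$. Let $j$ be the largest integer with $k4^{-j}\ge3\Delta_n$. For large $n$, we have $1\le j\le J$ and $2^{-j}=O(\sqrt{\Delta_n})$.

If $t+2^{-j}\le1$, increase $t$ by $2^{-j}$ and exclude the costliest level-$j$ interval. The result stays in the subclass, and its budget is at most
$$(1-4^{-j})(k+\Delta_n)\le k-2\Delta_n.$$
If $t+2^{-j}>1$, the policy has mass below $2^{-j}$, and we replace it with the empty policy.

In both cases the welfare loss is $O(\sqrt{\Delta_n})$. By (T), with probability at least $1-1/n$ the rule is feasible and has regret $O(\sqrt{\Delta_n})$, uniformly over $\mathcal P_+$. ∎

## Appendix B: Auxiliary lemmas

**Lemma B.1.** *Let $\mathcal F$ be a class of policies with VC dimension at most $v$, where $v\ge1$. Let $A$ be measurable and $x\ge1$. Under every $P\in\mathcal P_\pm$, with probability at least $1-e^{-x}$,*
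$$\sup_{g\in\mathcal F}\max\big\{|(\widehat W-W)(g\cap A)|,\ |(\widehat B-B)(g\cap A)|\big\}\le K\Big(\sqrt{\frac vn}+\sqrt{\frac{\mu(A)x}n}+\frac xn\Big),$$
*where $K$ is an absolute constant.*

**Proof.** The functions $\tau1_{g\cap A}$ form a VC-subgraph class of dimension $O(v)$ with envelope one, and so do the functions $C1_{g\cap A}$. Let $Z$ be the supremum of the absolute errors over either class. The uniform-entropy maximal inequality gives $EZ\le K\sqrt{v/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

For functions bounded by one with variances at most $s^2$, Bousquet's (2002) inequality implies
$$Z\le2EZ+\sqrt{2s^2x/n}+Kx/n$$
with probability at least $1-e^{-x}$. Take $s^2=\mu(A)$, apply this to both classes with $x+\log2$ in place of $x$, and adjust $K$. ∎

**Lemma B.2.** *Every $\mathcal S\subset\{0,1\}^D$ has a subset $\mathcal M$ with $|\mathcal M|\le(2D)^{-2}|\mathcal S|$ that meets every range with at least $L=64D^4$ members.*

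**Proof.** If $|\mathcal S|<L$, take $\mathcal M=\emptyset$. Otherwise put $p=(2D)^{-2}$, and draw $\lfloor p|\mathcal S|\rfloor\ge p|\mathcal S|/2$ members independently and uniformly. A given range with at least $L$ members is missed with probability at most $e^{-pL/2}=e^{-8D^2}$.

Half-spaces in $\mathbb R^D$ have VC dimension $D+1$. By Sauer's lemma, there are at most $(2^D+1)^{2(D+1)}\le2^{8D^2}$ ranges. The probability of missing some large range is therefore below one. ∎
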